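# When Q-learning with a look-up table converges in the continuous case: three critical exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fine a look-up table must be for Q-learning to solve a control problem in continuous time and space.

Let $h$ be the time step and $\delta$ the diameter of the cells. The sequence of visited cells is not Markovian, so the limit of the algorithm depends on the exploration. The known error bounds are of order $\delta/h$.

We consider smooth controlled diffusions whose noise directions have constant dimension and do not depend on the control, and deterministic systems that can be steered. We prove that each has a critical exponent $\alpha$: Q-learning approximates the value function, for all partitions, explorations and reinforcements, if and only if $\delta=o(h^\alpha)$. The exponent is $1/2$ when the control acts only on the drift and along the noise. It is $3/4$ when the noise is nondegenerate and its covariance is controlled. It is $1$ in the remaining cases.

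## 1 Introduction

The simplest way to apply Reinforcement Learning to a continuous system is to cut the state space into cells and run Q-learning [Watkins, 1989] on them. [Munos, 1997] observed that this destroys the Markov property, and argued informally that the learned values depend on the exploration and miss the *value function* (VF). That paper replaced Q-learning by a Finite Difference algorithm and left the stochastic case open. We ask when Q-learning itself converges to the VF.

For a fixed table, the limit of the algorithm is known [Singh et al., 1995], [Kara et al., 2023]. The general bound on its error is the oscillation of the values in a cell times the number of steps in the horizon [Tsitsiklis and Van Roy, 1996], which here is $\delta/h$. The sharper performance bound of [Van Roy, 2006] is also of this order. For diffusions, [Bayraktar and Kara, 2023] prove near optimality with an error term $\delta/h$; see also [Bayraktar et al., 2026]. [Mou, 2026] exploits a nondegenerate uncontrolled noise, but for a different algorithm and in a Sobolev norm that excludes look-up tables. To our knowledge, no necessary and sufficient condition was known.

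We obtain the following classification.

| Dynamics | Exact condition |
|---|---|
| The control acts only on the drift, along the (possibly degenerate) noise | $\delta=o(h^{1/2})$ |
| The noise is nondegenerate and its covariance is controlled | $\delta=o(h^{3/4})$ |
| Other cases, including steerable deterministic systems | $\delta=o(h)$ |

The loss of the Markov property is therefore not enough to make Q-learning fail. When $\delta=o(\sqrt h)$, the errors made inside the cells cancel along the exploration. They accumulate only if the maximization over controls can select the favorable ones.

*Section 2* gives the formalism. *Section 3* describes the algorithm and its failures on regular grids. *Section 4* bounds the accumulated error. *Section 5* states the main theorem. *Appendices A, B* and *C* contain the proofs.

## 2 A formalism for the continuous case

The state lies in the torus $\mathbb T^d$, with Lebesgue measure $m$, and follows

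$$dx=f(x,u)\,dt+\sigma(x,u)\,dB. \tag{1}$$

The control set $U$ is finite, $f$ and $\sigma$ are $C^\infty$ in $x$, and $B$ is a Brownian motion. For a continuous reinforcement $r$ and a discount $\gamma=e^{-\lambda}\in(0,1)$, the VF is

$$V(x)=\sup_{u(\cdot)}E\int_0^\infty\gamma^t\,r(x(t),u(t))\,dt .$$

We write $a=\sigma\sigma^\top$ and $L^u=f\cdot\nabla+\frac12\mathrm{tr}(a\nabla^2)$.

### 2.1 Three classes of dynamics

We assume that the range $N(x)$ of $a(x,u)$ does not depend on $u$ and has a constant dimension $d_0$.

The control is *masked* if $a$ does not depend on $u$ and $f(x,u)-f(x,v)\in N(x)$ for all $x,u,v$. A mechanical system with additive noise on its actuators is of this kind. We set

$$\alpha=\begin{cases}1/2&\text{if the control is masked,}\\ 3/4&\text{if it is not masked and }d_0=d,\\ 1&\text{if it is not masked and }d_0<d.\end{cases}$$

A deterministic system ($d_0=0$) is *steerable* if, at some point $x^*$, two different velocities $f(x^*,u)$ and $f(x^*,v)$ have positive scalar products with a common vector. Two linearly independent velocities suffice.

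### 2.2 The sampled problem

Let $x_h(x)$ be the solution of (1) at time $h\le1$, started at $x$ with a constant control $u$. Let $P^u$ be its transition kernel and $P^{u*}$ the adjoint, which acts on densities. Put $\beta=\gamma^h$ and

$$T^u\psi=h\,r(\cdot,u)+\beta P^u\psi,\qquad T=\max_uT^u .$$

Let $V^h$ be the fixed point of $T$. Positive constants $c,C$ never depend on $h$, on the partition or on the exploration probabilities. We use the following standard facts.

- **(F1)** $V^h\to V$ uniformly as $h\to0$ [Krylov, 1999].
- **(F2)** With the same noise, $x_h(y)-x_h(x)=y-x+O(|y-x|\sqrt h)$ in $L^2$. Moreover $\mathrm{Lip}(P^u\psi)\le e^{C_0h}\mathrm{Lip}(\psi)$.
- **(F3)** $P^{u*}1\ge e^{-Ch}$ and $\|P^{u*}g-g\|_\infty\le Ch\|g\|_{C^2}$. On each Sobolev space $H^s$, $s\in\mathbb N$, the norm of $P^{u*}$ is at most $e^{C_sh}$ (the energy estimate, see [Oleinik and Radkevich, 1973]).
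- **(F4)** Let $d_0=d$. If $r$ is smooth, then $V\in C^2$ and $\max_u(L^uV+r-\lambda V)=0$ [Evans, 1983]. The density $p(x,y)$ of $P^u$, lifted to $\mathbb R^d$, satisfies [Menozzi et al., 2021, Theorem 1.2]

$$p\ge c\,h^{-d/2}e^{-C|x-y|^2/h},\qquad p+\sqrt h\,|\nabla_yp|\le C\,h^{-d/2}e^{-c|x-y|^2/h}.$$

## 3 Q-learning with a look-up table

Partition $\mathbb T^d$ into finitely many Borel *cells* $X$ of positive measure and diameter at most $\delta$. An *exploration* is a family of probabilities $b(u|X)>0$.

Each episode starts at a uniform point. At $x\in X$, the learner draws $u$ from $b(\cdot|X)$, holds it for a time $h$, and reaches a cell $Y$. On its $i$-th visit to $(X,u)$ it applies the rule

$$Q(X,u)\leftarrow Q(X,u)+\tfrac1i\Big[h\,r(x,u)+\beta\max_vQ(Y,v)-Q(X,u)\Big].$$

The episode then ends with probability $1-e^{-\rho h}$, where $\rho>0$ is fixed. With $P^b=\sum_ub(u|\cdot)P^u$, the distribution $\mu$ of the visited states solves

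$$\mu=(1-e^{-\rho h})\,m+e^{-\rho h}\mu P^b. \tag{2}$$

We also write $\mu$ for its density. Let $\Pi\psi$ be the function equal, on each cell, to the $\mu$-average of $\psi$ over that cell. The next statement is essentially that of [Singh et al., 1995].

**Theorem 1 (Limit for a fixed table)** *Almost surely, $Q$ converges to the unique solution of*

$$Q^\delta(\cdot,u)=\Pi T^uV^\delta,\qquad V^\delta=\max_uQ^\delta(\cdot,u). \tag{3}$$

*This remains true if the exploration is adapted between episodes and converges to a positive, possibly random, limit $b$.*

Indeed, the table stays bounded and each entry is the mean of its past targets. Apply the martingale law of large numbers to sums over episodes. It shows that the mean of $hr+\beta V^\delta(Y)$ over the visits to $(X,u)$ tends to $Q^\delta(X,u)$. Hence $\limsup\|Q-Q^\delta\|_\infty\le\beta\limsup\|Q-Q^\delta\|_\infty$, and this upper limit is zero.

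The limit $V^\delta$ can be wrong at three different scales.

**Theorem 2 (Failure on regular grids)** *In each of the following cases, there are a smooth $r$, a rate $\rho$, regular grids and explorations for which $V^\delta$ does not tend to $V$ in $L^1$ as $h\to0$:*

1. *$d=1$, $\sigma=0$, $f\in\{1,2\}$, and $\delta=2h$;*
2. *$d=1$, $f=0$, $\sigma\in\{\sigma_1,\sigma_2\}$ with $0<\sigma_1<\sigma_2$, and $\delta=h^{3/4}$;*
3. *any dynamics with $d_0\ge1$, and any mesh of exact order $\sqrt h$.*

## 4 The resampled chain

Equation (3) is the Dynamic Programming equation of a finite Markov Decision Process (MDP), which can be realized in the original space. From $x_k\in X$, draw $x_k'$ from $\mu(\cdot|X)$. Choose $u_k$ knowing only the cells visited so far. Then draw $x_{k+1}$ from $P^{u_k}(x_k',\cdot)$. This chain differs from the true system only by the jumps $x_k\to x_k'$.

Given bounded functions $\psi_0,\dots,\psi_n$, define the *defects* $A_k(\cdot,u)=\psi_k-T^u\psi_{k+1}$. Telescoping gives

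$$E\Big[\sum_{k<n}\beta^khr(x_k',u_k)+\beta^n\psi_n(x_n)\Big]=E\psi_0(x_0)+E\sum_{k<n}\beta^k\big[\psi_k(x_k')-\psi_k(x_k)-A_k(x_k',u_k)\big]. \tag{4}$$

Let $\nu_k$ be the law of $x_k$, and let $H(\cdot|\cdot)$ denote relative entropy.

**Theorem 3 (Accumulation of the jumps)** *Let $u_k$ be drawn from a law $\pi_k(\cdot|X)$ that depends on the current cell. Let $nh\le t$ and let the $\psi_k$ be 1-Lipschitz. Then $\sum_{k<n}|E[\psi_k(x_k')-\psi_k(x_k)]|$ is at most:*

1. *$t\,\delta/h$, in all cases;*
2. *$\delta+Ct\,\delta^2/h^{3/2}$, if $d_0=d$ and $\delta\le\sqrt h$;*
3. *$C_t\,\delta\,h^{-1/2}\sqrt{1+H(\nu_0|\mu)}$, if the control is masked or if $\pi_k=b$ for all $k$.*

**Remark 1** For $\pi_k=b$, the third bound is an entropy counterpart of the factor $(1-\beta^2)^{-1/2}$ of [Tsitsiklis and Van Roy, 1999]. Masking extends it to all policies at once.

## 5 The critical exponent

A sequence of pairs $(\delta,h)\to(0,0)$ is *safe* for the dynamics (1) if $\|V^\delta-V\|_{L^1(m)}\to0$ for every continuous $r$, every $\rho>0$, and every choice of partitions and explorations along the sequence.

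**Theorem 4 (Convergence of Q-learning to the VF)** *Suppose that $d_0\ge1$, or that the system is deterministic and steerable. Then a sequence $(\delta,h)$ is safe if and only if*

$$\delta=o(h^\alpha).$$

*Under this condition, the convergence is uniform when $\alpha\in\{3/4,1\}$. When $\alpha=1/2$, it is uniform if in addition $\delta^2\ln\big(1/(h\min_Xm(X))\big)=o(h)$.*

In the masked case, the coarse table also gives a good controller.

**Theorem 5 (The greedy control)** *Suppose that the control is masked, that $r$ is smooth, and that $d_0=d$ or $\lambda>C_0$. Let $J^\delta(x)$ be the expected reinforcement of system (1), started at $x$, when a fixed maximizer of $Q^\delta(X,\cdot)$ is applied at each step. If $\delta=o(\sqrt h)$, then $J^\delta\to V$ in $L^1(m)$.*

**Remark 2** Adding any fixed noise to the actuators of a steerable system lowers its exponent from $1$ to $1/2$. A safe table then needs slightly more than $h^{-d/2}$ cells instead of $h^{-d}$.

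**Remark 3** Sufficiency does not use steerability. For a deterministic system with a single control, Q-learning thus converges to the VF when $\delta$ is of order $h$, although the cells are not Markovian.

**Remark 4** Necessity is proved with uniformly random exploration. For the exponents $3/4$ and $1$, the general proof uses some cells made of two small cubes. Theorem 2 shows that restricting to regular grids would not improve the exponent of any class as a whole.

## 6 Conclusion

The resolution that Q-learning requires can be read from the way the control and the noise enter the dynamics. For steerable deterministic systems, the objection of [Munos, 1997] holds whenever the cells are comparable to one step. With noise, much larger cells can be safe.

We have used a fixed time step, whereas that paper changes the control at cell crossings. We have also not treated boundaries, noise directions that depend on the control, explorations that do not converge, or the number of samples. Whether Theorem 5 extends to the exponent $3/4$ remains open.

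## A Appendix: the sufficient conditions

### A.1 Idea of the proof

The law of $x_k'$ is $\nu_k\Pi=\sum_X\nu_k(X)\mu(\cdot|X)$. It gives each cell the same mass as $\nu_k$. Hence, for a 1-Lipschitz $\psi$,

$$|E[\psi(x_k')-\psi(x_k)]|\le\delta D_k, \tag{5}$$

where $D_k\le1$ is the total variation distance between $\nu_k$ and $\nu_k\Pi$. This proves the first bound of Theorem 3.

A nondegenerate noise makes both measures nearly flat in each cell. In the masked case, each resampling consumes relative entropy, and a step can create only $O(h)$ of it.

### A.2 Proof of Theorem 3

**Second bound.** We first show that

$$|\nabla\mu|\le C\mu/\sqrt h. \tag{6}$$

Lift $\mu$ to $\mathbb R^d$, and let $M(y)$ be its average over the ball of center $y$ and radius $\sqrt h$. By (2) and the lower bound in (F4), $\mu(z)\ge cM(y)$ whenever $|z-y|\le2\sqrt h$. So $M(y')\ge cM(y)$ whenever $|y'-y|\le\sqrt h$. By iteration,

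$$M(z)\le Ce^{C|z-y|/\sqrt h}\mu(y)\quad\text{for all }y,z.$$

Differentiating (2) gives

$$|\nabla\mu(y)|\le Ch^{-(d+1)/2}\int e^{-c|z-y|^2/h}\mu(z)\,dz .$$

Covering $\mathbb R^d$ by balls of radius $\sqrt h$ now yields (6).

For $k\ge1$, $\nu_k$ is a mixture of laws $P^u(x,\cdot)$. By convexity it suffices to treat one of them, with density $p$. Put $g=p/\mu$. By (6) and $\delta\le\sqrt h$, the values of $\mu$ at points within distance $\delta$ are comparable. Hence, by (F4),

$$\int|g-\Pi g|\,d\mu\le C\delta\int\sup_{|z-y|\le\delta}\Big(|\nabla p(z)|+\frac{p(z)}{\sqrt h}\Big)dy\le\frac{C\delta}{\sqrt h}.$$

So $D_k\le C\delta/\sqrt h$ for $k\ge1$, and we sum (5).

**Third bound.** In the masked case we may use the same $\sigma$ for all controls, since $P^u$ depends only on $f$ and $a$. As the rank is constant, $f(\cdot,u)-f(\cdot,v)=\sigma\theta_{uv}$ with $\theta_{uv}$ smooth. Girsanov's theorem gives $H(P^u(x,\cdot)|P^v(x,\cdot))\le Ch$. By convexity and data processing, for all laws $\nu,\nu'$ and all randomized policies $\pi,\pi'$,

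$$H(\nu P^\pi|\nu'P^{\pi'})\le H(\nu|\nu')+Ch. \tag{7}$$

When $\pi=\pi'$, this holds for any dynamics. By (2), $\mu\ge e^{-\rho h}\mu P^b$. Therefore

$$H(\nu P^{\pi_k}|\mu)\le H(\nu|\mu)+Ch. \tag{8}$$

The chain rule over the cells reads

$$H(\nu_k|\mu)=H(\nu_k\Pi|\mu)+H(\nu_k|\nu_k\Pi).$$

Apply (8) to $\nu=\nu_k\Pi$ and sum over $k$. With Pinsker's inequality we get

$$2\sum_{k<n}D_k^2\le\sum_{k<n}H(\nu_k|\nu_k\Pi)\le H(\nu_0|\mu)+Ct .$$

The Cauchy–Schwarz inequality and (5) conclude. ∎

### A.3 The initial entropy

In the masked case,

$$\nu\le Km\ \Longrightarrow\ H(\nu|\mu)\le C_K. \tag{9}$$

To see this, fix $u$. For $k\le1/h$, let $m_k=m(P^u)^k$ and $\mu_k=m(P^b)^k$. By (7), $H(m_k|\mu_k)\le C$. By (F3), $\nu\le K'm_k$ with $K'=CK$. Thus

$$H(\nu|\mu_k)\le\ln K'+K'\int\ln^+\frac{dm_k}{d\mu_k}\,dm_k\le\ln K'+K'(C+1).$$

By (2), $\mu$ is at least $c$ times the average of these $\mu_k$. Convexity gives (9).

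### A.4 Sufficiency in Theorem 4

Both $V$ and $V^\delta$ are $C$-Lipschitz functions of $r$ in the uniform norm, so we may take $r$ smooth. Fix $t$ and let $n=\lfloor t/h\rfloor$. We choose functions $\psi_k$, bounded independently of $t$, such that:

- they are $C_t$-Lipschitz, and $\|\psi_0-V\|_\infty\le C\gamma^t+o(1)$;
- $A_k\ge-o(h)$ everywhere;
- on each cell, some control satisfies $A_k\le o(h)$ throughout the cell.

**Case $\alpha=3/4$.** Take $\psi_k=V$. By (F4), $A_k=h(\lambda V-L^uV-r)+o(h)$. The bracket is continuous, and its minimum over $u$ is zero.

**Cases $\alpha=1$ and $\alpha=1/2$.** Take $\psi_k=T^{n-k}0$. The first property follows from (F1) and (F2). Since $\min_uA_k=0$, it remains to show that $A_k(\cdot,u)$ oscillates by $o(h)$ on a cell. If $\delta=o(h)$, this follows from (F2).

In the masked case, let $G^x$ be the Girsanov density that changes $v$ into $u$ for the trajectory started at $x$. Then

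$$(P^u-P^v)\psi(x)=E\big[(G^x-1)(\psi(x_h(x))-\psi(x))\big].$$

We have $\|G^x-1\|_2\le C\sqrt h$ and $\|G^x-G^y\|_2\le C|x-y|$. With (F2), this gives

$$\|(P^u-P^v)\psi\|_\infty\le Ch\,\mathrm{Lip}(\psi),\qquad\mathrm{Lip}((P^u-P^v)\psi)\le C\sqrt h\,\mathrm{Lip}(\psi). \tag{10}$$

So $A_k(\cdot,u)=\max_v(T^v\psi_{k+1}-T^u\psi_{k+1})$ oscillates on a cell by at most $C_t\sqrt h\,\delta=o(h)$.

**Conclusion.** The maximum over $(\pi_k)$ of the left side of (4) is $\int V^\delta d\nu_0+O(\gamma^t)$. Therefore

$$\Big|\int(V^\delta-V)\,d\nu_0\Big|\le C\gamma^t+C_t\,\mathcal E+o(1),$$

where $\mathcal E$ is the relevant bound of Theorem 3. We let $h\to0$ and then $t\to\infty$.

For $\alpha\in\{3/4,1\}$, Dirac masses $\nu_0$ give uniform convergence.

For $\alpha=1/2$, suppose that one of the sets $\{\pm(V^\delta-V)>\varepsilon\}$ has measure at least $\varepsilon$ along a subsequence. Taking $\nu_0$ uniform on it and using (9) gives a contradiction. Since the functions are bounded, they converge in $L^1$.

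For the uniform statement, take $\nu_0=\mu(\cdot|X)$. Its entropy is $\ln(1/\mu(X))\le\ln(C/(h\,m(X)))$, and $V$ is uniformly continuous. ∎

### A.5 Proof of Theorem 5

Take all $\psi_k$ equal to $V$ if $d_0=d$. Otherwise take them equal to $V^h$, which is $C$-Lipschitz because $\lambda>C_0$. The defect $A$ does not depend on $k$, and $-o(h)\le A\le Ch$ by (F4) or (10).

Let $\pi$ be the greedy policy and $g(x)=A(x,\pi(x))^+/h$. Run the resampled chain with $\pi$ from $\nu_0=m$. Since $\pi$ is optimal for the MDP, (4), Theorem 3 and section A.4 give

$$h\sum_{k<n}\beta^kEg(x_k')\le C\gamma^t+o(1)\quad\text{for every }t.$$

As $0\le g\le C$, it follows that $\int g\,d(\bar\nu\Pi)\to0$, where $\bar\nu=(1-e^{-\rho h})\sum_ke^{-\rho hk}\nu_k$.

Now $\bar\nu=(1-e^{-\rho h})m+e^{-\rho h}\bar\nu\Pi P^\pi$. Compare this with (2). Data processing, convexity and (7) give

$$H(\mu|\bar\nu\Pi)\le H(\mu|\bar\nu)\le e^{-\rho h}\big[H(\mu|\bar\nu\Pi)+Ch\big].$$

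The left side is finite, because $\bar\nu$ charges every cell. Hence it is at most $C$.

For $s>0$, the entropy inequality gives

$$s\int g\,d\nu\le H(\nu|\nu')+\ln\int e^{sg}d\nu'.$$

So $\int g\,d\nu'\to0$ implies $\int g\,d\nu\to0$ when $H(\nu|\nu')$ is bounded. We apply this twice. First, $\int g\,d\mu\to0$. Second, by (8) and (9), the true laws $m(P^\pi)^k$ have entropy at most $C_t$ relative to $\mu$ for $kh\le t$. Their integrals of $g$ thus tend to zero, uniformly in such $k$.

Identity (4) without resampling now gives $\int J^\delta dm\ge\int V\,dm-o(1)$. Here we use that the sampled and the integrated reinforcements differ by $o(1)$. Finally, $J^\delta\le V$. ∎

## B Appendix: the necessary conditions

### B.1 Idea of the proof

For a smooth $\phi$, take $r(\cdot,u)=\lambda\phi-L^u\phi$, a shaping reward in the sense of [Ng et al., 1999]. Then every control is optimal, $V=\phi$, and $T^u\phi=\phi+O(h^2)$. By (4), for every policy of the MDP and every $n\le\infty$,

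$$E(V^\delta-\phi)(x_0)\ge E\sum_{k<n}\beta^k[\phi(x_k')-\phi(x_k)]+\beta^nE(V^\delta-\phi)(x_n)-Ch. \tag{11}$$

We call the sum the *gain*. For the exponents $3/4$ and $1$, we build a policy that turns the jumps into a positive gain. The mechanism resembles the transport by state-dependent diffusion of [Büttiker, 1987].

Throughout this appendix, $b$ is uniform on $U$, so $\mu$ does not depend on the partition. We fix $\rho$ large. Expanding (2) as a series and using (F3) with $s>2+d/2$, we get $\mu\ge c$ and $\|\mu\|_{C^2}\le C$.

If $\delta$ is not $o(h^\alpha)$, we pass to a subsequence on which $\delta\ge ch^\alpha$. We are free to use cells smaller than $\delta$.

### B.2 The exponent 1/2

Let $d_0\ge1$. Take a regular grid with mesh of exact order $\sqrt h$, and choose $\phi$ with $a\nabla\phi\not\equiv0$. Suppose that the bounded function $w=V^\delta-\phi$ tends to $0$ in $L^1$.

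Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\mu)$. For a fixed smooth $g$, (F3) gives

$$\langle g,w-P^bw\rangle=\int w\,(I-P^{b*})(g\mu)\,dm=o(h). \tag{12}$$

The same holds with $w^2$ in place of $w$.

Averaging the inequalities $V^\delta\ge\Pi T^uV^\delta$ over $u$ gives $\Pi(w-\beta P^bw)\ge-Ch^2$. By (12) with $g=1$, this function has integral $o(h)$. Its $L^1$ norm is therefore $o(h)$. Since $V^\delta$ is bounded and constant on cells, it follows that $\langle V^\delta,w-P^bw\rangle=o(h)$.

Subtracting (12) with $g=\phi$ gives $\langle w,w-P^bw\rangle=o(h)$. Hence

$$\iint|w(y)-w(x)|^2\mu(dx)P^b(x,dy)=2\langle w,w-P^bw\rangle-\langle1,w^2-P^bw^2\rangle=o(h).$$

When $x$ and $y$ share a cell, the integrand equals $|\phi(y)-\phi(x)|^2$. Consider $x$ in the central half of its cube, near a point where $a\nabla\phi\ne0$. The variable $(y-x)/\sqrt h$ is asymptotically Gaussian with covariance $a$. So with probability at least $c$, $y$ stays in the cube and $|\phi(y)-\phi(x)|\ge c\sqrt h$.

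The double integral is thus at least $ch$, a contradiction. This proves necessity for $\alpha=1/2$, and case 3 of Theorem 2.

### B.3 A sufficient condition for a positive gain

Fix a point $x^*$, a ball $\Omega$ centered at $x^*$, two controls $u,v$, and a coordinate vector $e$. If $d_0=0$, take $x^*,u,v$ as in the definition of steerability. Put

$$\bar P=\tfrac12(P^u+P^v),\qquad\Delta=\tfrac12(P^u-P^v).$$

**Lemma** *Suppose that, as $h\to0$, we are given a length $\ell=o(\sqrt h)$ with $1/\ell\in\mathbb N$, an angle $\vartheta\in(0,\pi/2]$ with $\ell\vartheta\ge ch$, and a complex function $Z$ with $|Z|\le1$, supported within distance $1/8$ of $x^*$. Put $\tau=\ell e$ and $\chi=\mathrm{Re}\,Z$. Assume that:*

*(a) $\mathrm{Lip}(Z)\le C\vartheta/\ell$, and $Z(\cdot+\tau)=e^{i\vartheta}Z+o(\vartheta)$ uniformly;*

*(b) $P^u|\Delta\chi|(x)+P^u|\Delta\chi|(x+\tau)\ge c$ on $\Omega$.*

*If $d_0=0$, assume also that $\ell\le c_*h$, where $c_*>0$ depends only on $f$. Then there are a smooth $\phi$ and partitions with cells of diameter at most $2\ell$ such that $\liminf\|V^\delta-V\|_{L^1}>0$.*

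**Waves.** Call a bounded function $F$ a *wave* if $F(\cdot+\tau)=e^{i\vartheta}F+o(\vartheta)$ uniformly. By (F2),

$$P^uF(x+\tau)=P^u[F(\cdot+\tau)](x)+O(\mathrm{Lip}(F)\,\ell\sqrt h), \tag{13}$$

and likewise for $v$. So $\bar PZ$ and $\Delta Z$ are waves. Define

$$q=1-\frac{1-\cos\vartheta}6,\qquad S=Z-q\bar PZ,\qquad\kappa=\frac1{12}+\eta\,\mathrm{Re}\frac{hS}{\ell(1-e^{-i\vartheta})}.$$

Here $\eta>0$ is a small constant, and the constants $c,C$ below do not depend on it. Since $\ell\vartheta\ge ch$, we have $|\kappa-\frac1{12}|\le C\eta\le\frac1{24}$. Since $S$ is a wave,

$$\ell\,[\kappa(x)-\kappa(x-\tau)]=\eta h\,\mathrm{Re}\,S(x)+o(h). \tag{14}$$

**A random partition.** Cut the torus into cubes of side $s\le\ell h^2$, with $\ell/s\in\mathbb N$. Give each pair of cubes $\{R,R+\tau\}$ an independent uniform mark.

Call a pair *eligible* if its mark exceeds those of the two pairs that overlap it. This has probability $1/3$, and eligible pairs are disjoint. Merge each eligible pair into one cell, independently, with probability $6\kappa$ evaluated at the center of $R$. The other cubes remain single cells.

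On a merged cell, the policy plays $u$ or $v$ with equal probabilities. On a single cube, it plays $u$ if $\Delta\chi\ge0$ at the center, and $v$ otherwise.

**The gain with fresh marks.** We first study the chain in which the partition is drawn anew at each step.

Up to errors $O(h^2)$, a point $x$ is paired with $x+\tau$ with probability $2\kappa(x)$, and with $x-\tau$ with probability $2\kappa(x-\tau)$. It lies in a single cube with probability at least $1/2$. Each half of a merged cell has weight $1/2+O(\ell)$. Displacements inside a cube are negligible, because all the functions involved are $C/h$-Lipschitz.

By (14), for every fixed smooth $g$,

$$E[g(x_k')-g(x_k)\mid x_k=x]=\eta h\,\partial_eg(x)\,\mathrm{Re}\,S(x)+o(h). \tag{15}$$

Choose $\phi$ with $\partial_e\phi=1$ within distance $1/4$ of $x^*$. Elsewhere $S=o(1)$. So the expected gain at $x$ is $\eta h\,\mathrm{Re}\,S(x)+o(h)$.

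For a wave $F$, we have $E[F(x_k')\mid x_k=x]=qF(x)+O(\eta)+o(1)$. We apply this to $\bar PZ$ and add the effect of the choice made on single cubes:

$$E[\chi(x_{k+1})-\chi(x_k)\mid x_k=x]\ge-\mathrm{Re}\,S(x)+\tfrac12|\Delta\chi(x)|-C\eta-o(1).$$

The discounted sum of the expected left sides is $O(1)$, because $\chi$ is bounded. The expected gain over $n\le\infty$ steps is therefore at least

$$\frac{\eta h}2\,E\sum_{k<n}\beta^k|\Delta\chi(x_k)|-C\eta^2-o(1). \tag{16}$$

Suppose that $x_k\in\Omega$. The control $u$ is then applied from the cube of $x_k$, and from that of $x_k+\tau$, each with probability at least $c$. By (b), $E[|\Delta\chi(x_{k+1})|\mid x_k]\ge c$.

Start uniformly in a smaller concentric ball. Take a smooth $g$ with $0\le g\le1_\Omega$, equal to $1$ on that ball. By (15) and the estimate $\|P^ug-g\|_\infty+\|P^vg-g\|_\infty\le Ch$, we have $Eg(x_k)\ge1-Ckh$.

So for any small fixed $t_0$ and any $n\ge t_0/h$, expression (16) is at least $c\eta-C\eta^2-o(1)$. We fix $\eta$ so that $c\eta-C\eta^2>0$.

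**Fixing the partition.** Now draw the partition only once. The cells containing two cubes are determined by disjoint sets of random variables, unless the cubes differ by $j\tau$ with $|j|\le3$. The two chains can thus be coupled until $x_k$ falls in one of at most $7k$ cubes determined by the past.

*Case $d_0\ge1$.* The laws $P^u(x,\cdot)$ have no atoms. Indeed, the Malliavin derivative of $x_h$ at time $t<h$ is an invertible matrix times $\sigma(x(t),u)\ne0$, whereas it vanishes almost surely on each event $\{x_h=z\}$ [Nualart, 2006, Proposition 1.3.16].

By weak continuity in $x$ and compactness, the probability of a cube tends to zero with $s$, uniformly, for fixed $h$. We take $n=\infty$. For $s$ small enough, the expected discounted gains of the two chains differ by at most $h$.

*Case $d_0=0$.* By steerability, we can choose $c_*$ and shrink $\Omega$ so that both velocities have a component at least $20c_*$ along some fixed unit vector. Take $n=\lceil t_0/h\rceil$, with $t_0$ so small that the chain stays in $\Omega$. Each step advances by at least $18\ell$ in that direction, so the coupling never fails.

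It remains to bound the terminal term of (11). Take $s=\ell/\lceil h^{-2}\rceil$, so that $\ln(1/\mu(X))\le C\ln(1/h)$ for every cell. Apply (11) with the policy $b$, from $\nu_0=\mu(\cdot|X)$, over a long fixed time. The third bound of Theorem 3 is $O(\sqrt{h\ln(1/h)})$, so $V^\delta\ge\phi-o(1)$ uniformly.

In both cases, the right side of (11), averaged over the partitions, is bounded below by a positive constant. Some partition does at least as well as the average. ∎

### B.4 The exponent 3/4

Since $d_0=d$ and the control is not masked, there are $x^*,u,v$ and a vector $k$ such that $k^\top a(x^*,u)k\ne k^\top a(x^*,v)k$. Changing the sign of $k$ if needed, choose $e$ with $k\cdot e>0$.

Let $\zeta$ be a smooth cutoff equal to $1$ near $x^*$. Choose $\ell\le\delta/2$ of exact order $h^{3/4}$, and set

$$Z(x)=\zeta(x)\,e^{ik\cdot x/\sqrt h},\qquad\vartheta=(k\cdot e)\,\ell/\sqrt h .$$

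Then $\ell\vartheta\ge ch$ and (a) holds. Near $x^*$,

$$\Delta\chi(x)=\tfrac12\Big(e^{-k^\top a(x,u)k/2}-e^{-k^\top a(x,v)k/2}\Big)\cos(k\cdot x/\sqrt h)+o(1).$$

One step adds to the phase an asymptotically Gaussian variable of positive variance. This gives (b), and the lemma applies.

### B.5 The exponent 1

Take $\vartheta=\pi/2$ and $\ell=\pi h/(2\omega)+O(h^2)$. The constant $\omega$ will be chosen so large that $2\ell\le\delta$, and $\ell\le c_*h$ if $d_0=0$.

It suffices to find $Z$ satisfying (a) and

$$P^u|\Delta Z|\ge c\quad\text{near }x^*. \tag{17}$$

Indeed, $\Delta Z$ is then a $C/h$-Lipschitz wave with $e^{i\vartheta}=i$. So (13) gives $P^u|\mathrm{Re}\,\Delta Z|(x+\tau)=P^u|\mathrm{Im}\,\Delta Z|(x)+o(1)$, and (b) follows.

**Deterministic dynamics.** Choose $e$ and a large $\omega$ such that $\omega\,e\cdot(f(x^*,u)-f(x^*,v))\notin2\pi\mathbb Z$. Let $Z(x)=\zeta(x)\exp(i\omega\,e\cdot x/h)$. Then (a) holds, and near $x^*$

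$$|\Delta Z(x)|=\tfrac12\big|\exp(i\omega\,e\cdot f(x,u))-\exp(i\omega\,e\cdot f(x,v))\big|+o(1)\ge c.$$

**Degenerate noise, $1\le d_0<d$.** There are $x^*,u,v$ for which either $a(x^*,u)\ne a(x^*,v)$ or $f(x^*,u)-f(x^*,v)\notin N(x^*)$.

Near $x^*$, choose a smooth field $\xi(x)\perp N(x)$, normalized by $\xi\cdot e=1$ for a suitable $e$. In the second case, require also that $\xi(x^*)\cdot(f(x^*,u)-f(x^*,v))\ne0$.

Since $\xi^\top\sigma=0$, the Itô–Taylor expansion shows that

$$\Big(\frac{x_h(x)-x}{\sqrt h},\ \frac{\xi(x)\cdot(x_h(x)-x)}h\Big)$$

converges in law as $h\to0$ and $x\to x^*$. The first component of the limit is a centered Gaussian with covariance $a$. The second is $\xi\cdot f$ plus a centered double Itô integral.

The limits for $u$ and $v$ are therefore different. They have exponential moments, so their characteristic functions are real analytic. Hence these functions differ at some point $(k,\omega)$ with $\omega$ as large as we wish.

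Let $g(y)$ be $e^{ik\cdot y}$ times a sufficiently wide smooth cutoff. For a center $p$ near $x^*$, put

$$Z_p(x)=g\Big(\frac{x-p}{\sqrt h}\Big)\exp\Big(\frac{i\omega\,\xi(p)\cdot(x-p)}h\Big).$$

There is $c_1>0$ such that $|\Delta Z_p(p)|\ge3c_1$ for small $h$ and all $p$ in a fixed neighborhood $O$ of $x^*$. If $|x-p|\le\varepsilon\sqrt h$, then (F2) gives

$$\Delta Z_p(x)=e^{i\omega\xi(p)\cdot(x-p)/h}\,\Delta Z_p(p)+O(\varepsilon).$$

Fix $\varepsilon$ so that $|\Delta Z_p|\ge2c_1$ on this ball.

Fix a unit vector $\bar y\in N(x^*)$ and a large $K$. There are a $K$-separated set $\Gamma\subset\mathbb R^d$ and a length $\Lambda$ such that every segment $y+[0,\Lambda]\bar y$ passes within $\varepsilon/2$ of $\Gamma$. To build it, take hyperplanes orthogonal to $\bar y$, spaced by $K$. On each, place a translate of a lattice of spacing $K$, and let the translations run periodically through an $\varepsilon/2$-net of its fundamental cell.

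Let $Z$ be the sum of the $Z_p$ over $p\in O\cap(x^*+\sqrt h\,\Gamma)$. For large $K$ the supports are disjoint. Then $|Z|\le1$, $\mathrm{Lip}(Z)\le C/h$ and $Z(\cdot+\tau)=iZ+O(\sqrt h)$, which is (a).

Within $\varepsilon\sqrt h$ of a center, the other terms contribute at most $C/K^2\le c_1$ to $\Delta Z$, by Chebyshev's inequality. So $|\Delta Z|\ge c_1$ there.

Finally, the support $N(x^*)$ of the limiting Gaussian contains $[0,\Lambda]\bar y$. From every $x$ close enough to $x^*$, one step therefore lands within $\varepsilon\sqrt h$ of a center with probability at least $c$. This is (17), and Theorem 4 is proved. ∎

## C Appendix: proof of Theorem 2

Case 3 was proved in section B.2. In the other two cases, $\rho$ is arbitrary.

### C.1 Two velocities

Take $h=1/(4j)$ with $j\to\infty$, and $r=\cos2\pi x$. Label the cells alternately $X_1$ and $X_2$. The exploration plays the slow control with probability $1-\varepsilon$ in $X_1$ and $\varepsilon$ in $X_2$, where $\varepsilon<1/2$.

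The density $\mu$ is $4h$-periodic and constant on half-cells. Its values, in order, tend to those of the invariant density of a chain with four states: $\mu_0,\mu_1$ on $X_1$ and $\mu_2,\mu_3$ on $X_2$. The stationary flux $F$ is the same at each half-cell boundary:

$$F=\mu_1+\varepsilon\mu_0=\mu_2+\varepsilon\mu_1=\mu_3+(1-\varepsilon)\mu_2 .$$

So $\mu_2\ge(1-\varepsilon)F$, and hence $\mu_3\le3\varepsilon\mu_2$.

Under the slow control, the MDP thus leaves a cell $X_2$ with probability at most $3\varepsilon+o(1)$ per step. Its mean speed is $O(\varepsilon)$, which gives $V^\delta\ge r/\lambda-C\varepsilon-o(1)$. The true speed is at least $1$, so $\max V<1/\lambda$. For small $\varepsilon$, we get $V^\delta-V\ge c$ near $0$.

### C.2 Two volatilities

Take $h=j^{-4}$, $\delta=j^{-3}$ and $y=x/\sqrt h$ modulo $1$. Use the reinforcement of section B.1 with $\phi=\cos2\pi x$. With $g_u=e^{-2\pi^2\sigma_u^2}$ and a phase $s$, define

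$$p_1^s=\tfrac12+\tfrac14(1-g_2)\cos2\pi(y-s),\qquad p_2^s=\tfrac12-\tfrac14(1-g_1)\cos2\pi(y-s).$$

Their sum is $p^s=1+\varepsilon\cos2\pi(y-s)$, with $\varepsilon=(g_1-g_2)/4>0$.

A step under $u$ multiplies the cosine by $g_u$. So the policy $\pi^s(u|y)=p_u^s/p^s$ leaves $p^s$ invariant. Its chain on the circle has a positive smooth kernel and is uniformly ergodic. On the grid, we evaluate these policies at the cell centers.

Explore with $\pi^0$. By (2), $\mu$ is a function of $y$ bounded in $C^2$. By uniqueness of the invariant density, it tends to $p^0$ in $C^1$. Let $\bar x$ be the center of the cell containing $x$. Since $\delta^2/\sqrt h=h$,

$$\Pi\phi(x)-\phi(x)=\phi'(x)\Big[\bar x-x+\frac h{12}(\ln p^0)'(y)\Big]+o(h).$$

After a Gaussian step, the term $\phi'(x)(\bar x-x)$ has mean $O(\delta e^{-cj^2}+\delta\sqrt h)=o(h)$. Resampling moves $y$ by at most $1/j$. So, for fixed $M$, a block of $M$ steps under $\pi^{\pm1/4}$, started at $x$, gains on average $\mp Mh\,\bar v\,\phi'(x)+O(h)+o(Mh)$, where

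$$\bar v=\frac{\pi\varepsilon^2}6\int_0^1\frac{\sin^22\pi y}{1+\varepsilon\cos2\pi y}\,dy>0 .$$

The constant in $O(h)$ does not depend on $M$, by uniform ergodicity.

At the start of each block, choose the favorable sign from the current cell. The same expansion applied to $(\phi')^2$ shows that, starting from $m$, $E|\phi'(x_k)|\ge c$ for $kh\le c$. By (11),

$$\int(V^\delta-V)\,dm\ge c-C/M-o(1),$$

which stays positive for large $M$. ∎

## References

[Bayraktar and Kara, 2023] E. Bayraktar and A. D. Kara. Approximate Q-learning for controlled diffusion processes and its near optimality. *SIAM Journal on Mathematics of Data Science*, 5, 2023.

[Bayraktar et al., 2026] E. Bayraktar, A. D. Kara, S. Pradhan, and S. Yüksel. Reinforcement learning for discounted and ergodic control of diffusion processes. arXiv:2603.13155, 2026.

[Büttiker, 1987] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Zeitschrift für Physik B*, 68, 1987.

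[Evans, 1983] L. C. Evans. Classical solutions of the Hamilton-Jacobi-Bellman equation for uniformly elliptic operators. *Transactions of the AMS*, 275, 1983.

[Kara et al., 2023] A. D. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, 24, 2023.

[Krylov, 1999] N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability*, 4, 1999.

[Menozzi et al., 2021] S. Menozzi, A. Pesce, and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *Journal of Differential Equations*, 272, 2021.

[Mou, 2026] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

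[Munos, 1997] R. Munos. A convergent reinforcement learning algorithm in the continuous case based on a finite difference method. *International Joint Conference on Artificial Intelligence*, 1997.

[Ng et al., 1999] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. *International Conference on Machine Learning*, 1999.

[Nualart, 2006] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

[Oleinik and Radkevich, 1973] O. A. Oleinik and E. V. Radkevich. *Second Order Equations with Nonnegative Characteristic Form*. Plenum Press, 1973.

[Singh et al., 1995] S. Singh, T. Jaakkola, and M. I. Jordan. Reinforcement learning with soft state aggregation. *Advances in Neural Information Processing Systems*, 7, 1995.

[Tsitsiklis and Van Roy, 1996] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

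[Tsitsiklis and Van Roy, 1999] J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44, 1999.

[Van Roy, 2006] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31, 2006.

[Watkins, 1989] C. J. C. H. Watkins. *Learning from Delayed Rewards*. PhD thesis, Cambridge University, 1989.
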